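\documentclass[11pt]{article}
\usepackage{fullpage,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}
\newcommand{\paren}[1]{\left( #1 \right)}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\mathe}{\mathrm{e}}
\newcommand{\mathd}{\,\mathrm{d}}

\title{Sharp Decoupling of Maximal Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much smaller can $\E\max_i X_i$ be for pairwise independent variables than for independent ones with the same marginals? For $n$ nonnegative variables, we determine the worst ratio exactly, for every $n$. It decreases to $2/(3(1-\mathe^{-2}))$, and a distribution that Kontorovich conjectured to be extremal is so precisely when $n\le11$. Nonnegativity can be dropped: for mean-zero variables we again find the worst ratio for every $n$, and the best dimension-free constant is $2/3$. We also obtain optimal constants when positive correlations are allowed, and under $k$-wise independence.
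\end{abstract}

\setcounter{section}{-1}
\section{Prolegomenon}

Let $\tilde X_1,\ldots,\tilde X_n$ be mutually independent, with $\tilde X_i$ distributed as $X_i$. This note concerns the inequality
\begin{equation}
\label{eq:goal}
\E\max_{i\in[n]}X_i\ge c\,\E\max_{i\in[n]}\tilde X_i .
\end{equation}
For pairwise independent nonnegative $X_i$, \citet{K23} proved it with $c=1/2$ (see also \citealp{BCK24}). He proposed an extremal distribution for each $n$, which would make the optimal constant $\mathe/(2(\mathe-1))=0.7909\ldots$. The best constant we know of in the literature is $c=1/1.299=0.7698\ldots$. It follows from Lemma~1 of \citet{CGLW21}, restated as Lemma~2.2 in \citet{DKP24}. We show that the optimal dimension-free constant is
\[
c_*:=\frac{2}{3(1-\mathe^{-2})}=0.7710\ldots .
\]
Thus the bound of Caragiannis et al.\ was numerically close for large $n$. Our contribution is the exact answer in every dimension, together with its equality cases and the extensions in Sections~\ref{sec:signed}--\ref{sec:kwise}.

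The distributions that attain our bounds under pairwise independence are standard in the theory of equal marginals \citep{BP89,BGP12,RN23}. We claim no novelty for them, or for the upper bounds on $c$ that they give. The work lies in proving matching lower bounds for arbitrary marginals. Other borrowed tools are credited where they are used.

\section{Motivation}

For nonnegative variables, arbitrary dependence can increase the expected maximum by a factor of at most $\mathe/(\mathe-1)$, and this factor is optimal \citep{CPK23}. Inequality~\eqref{eq:goal} goes the other way. It transfers lower bounds from independent processes to dependent ones, as Slepian's inequality does in the Gaussian setting, and it also controls the revenue of posted prices under pairwise independent valuations \citep{CGLW21}. We would like to understand it as precisely as its counterpart. The Gaussian analogy further suggests asking for a version for centered variables.

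The argument of \citet{K23} reduces \eqref{eq:goal} to a statement about events, and compares both sides with the expected number of events that occur. We also keep track of the expected number of \emph{other} events that accompany a typical occurring one. In terms of this second parameter, both sides have bounds that are attained simultaneously.

\section{The Bernoulli case}
\label{sec:bern}

Pairwise and mutual independence coincide for $n\le2$, so throughout we take $n\ge3$ and write $m=n-1$. Let $X_i\sim\mathrm{Bernoulli}(p_i)$ and put
\[
Z=\sum_{i=1}^nX_i,\qquad \tilde Z=\sum_{i=1}^n\tilde X_i,\qquad S=\sum_{i=1}^np_i .
\]
The two expectations in \eqref{eq:goal} are then $\P(Z>0)$ and $\P(\tilde Z>0)$. All of our inequalities are trivial when $S=0$, so we assume $S>0$.

\paragraph{The optimal constant.}
For $r\in[m]$, let $\mu_r$ be the following law on $\set{0,1}^n$. With probability $\frac{nr}{m(r+1)}\le1$, take the indicator of a uniformly random $(r+1)$-subset of $[n]$; otherwise take the zero vector. Under $\mu_r$ we have $\E X_i=r/m$ and $\E[X_iX_j]=(r/m)^2$ for $i\ne j$, so the coordinates are pairwise independent. Kontorovich's candidate is $\mu_1$. Define
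\[
r_n=\begin{cases}1,&3\le n\le11,\\2,&n\ge12,\end{cases}
\qquad\qquad
c_n=\frac{n\,r_n}{(n-1)(r_n+1)\paren{1-\paren{1-\frac{r_n}{n-1}}^n}} .
\]

\begin{proposition}
\label{prop:main}
If the Bernoulli variables $X_1,\ldots,X_n$ are pairwise independent, then
\[
\P(Z>0)\ge c_n\P(\tilde Z>0).
\]
Equality holds if and only if $p_i=r_n/m$ for all $i$ and $Z\in\set{0,r_n+1}$ almost surely; in particular, it holds for $\mu_{r_n}$. The sequence $c_n$ decreases strictly from $c_3=6/7$ to its limit $c_*$.
\end{proposition}

The proof uses three lemmas. Put
\[
\rho=\frac{\E[Z(Z-1)]}{S},\qquad
\tilde\rho=\frac{\E[\tilde Z(\tilde Z-1)]}{S}=\frac1S\sum_{i\ne j}p_ip_j ,
\]
where the sum is over ordered pairs. Both numbers lie in $[0,m]$. Let $\phi$ be the function on $[0,\infty)$ that equals $1/(r+1)$ at each integer $r$ and is affine between consecutive integers. For $x\in[0,m]$, let
\[
u_n(x)=\int_0^1\paren{1-\frac{tx}m}^m\mathd t=\frac{m}{nx}\paren{1-\paren{1-\frac xm}^n},\qquad u_n(0)=1 .
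\]
Both functions are strictly decreasing, and the integral shows that $u_n$ is strictly convex.

The first lemma is the inequality of \citet{DS67}. We include its proof because we will reuse the polynomial in it.

\begin{lemma}[Dawson--Sankoff]
\label{lem:DS}
Under any dependence, $\P(Z>0)\ge S\phi(\rho)$. If $\rho$ is a positive integer, equality holds if and only if $Z\in\set{0,\rho+1}$ almost surely.
\end{lemma}
\begin{proof}
For an integer $r\ge1$, put
\begin{equation}
\label{eq:q}
q_r(z)=1-\frac{(z-r)(z-r-1)}{r(r+1)}=\frac{z(2r+1-z)}{r(r+1)} .
\end{equation}
On the nonnegative integers, $q_r(z)\le\pred{z>0}$, with equality exactly at $0$, $r$ and $r+1$. Moreover,
\[
\E q_r(Z)=S\,\frac{2r-\rho}{r(r+1)},
\]
which equals $S\phi(\rho)$ when $\rho\in[r-1,r]$. This proves the inequality. If $\rho=r$, both $q_r$ and $q_{r+1}$ may be used, so equality forces $Z\in\set{0,r+1}$. Conversely, such a $Z$ has $\P(Z>0)=S/(r+1)$.
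\end{proof}

The second lemma is the key step. It says that, for a given $\tilde\rho$, equal marginals maximize $\P(\tilde Z>0)/S$.\footnote{Differentiating a real-rooted polynomial is the classical route to Newton's inequalities \citep{HLP52}. The AM--GM step that follows it is an instance of the comparison with the binomial law in \citet{H56}.}

\begin{lemma}
\label{lem:rolle}
We have $\P(\tilde Z>0)\le Su_n(\tilde\rho)$. If $\tilde\rho>0$, equality holds if and only if $p_i=\tilde\rho/m$ for all $i$.
\end{lemma}
\begin{proof}
All roots of $g(t)=\prod_{i=1}^n(1-tp_i)$ lie in $[1,\infty)$. By Rolle's theorem, so do all roots of $g'$. Since $g'(0)=-S$, we may write
\[
-g'(t)=S\prod_{j=1}^m(1-t\theta_j),\qquad \theta_j\in[0,1],
\]
where some $\theta_j$ vanish if $\deg g<n$. Comparing coefficients of $t$ gives $S\sum_j\theta_j=\sum_{i\ne j}p_ip_j$, that is, $\sum_j\theta_j=\tilde\rho$. The AM--GM inequality now yields
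\[
\P(\tilde Z>0)=g(0)-g(1)=S\int_0^1\prod_{j=1}^m(1-t\theta_j)\mathd t
\le S\int_0^1\paren{1-\frac{t\tilde\rho}m}^m\mathd t=Su_n(\tilde\rho).
\]
Suppose that $\tilde\rho>0$ and equality holds. Then every $\theta_j$ equals $\theta:=\tilde\rho/m$, whence $g(t)=1-a+a(1-t\theta)^n$ with $a=S/(n\theta)$. If $a\ne1$, this polynomial has $n\ge3$ distinct roots on a circle, and they cannot all be real. So $a=1$ and every $p_i$ equals $\theta$. The converse is immediate.
\end{proof}

The third lemma selects the worst $\mu_r$. For $L\in\set{m,n}$ and $r\in[m]$, put
\[
R_L(r)=\frac{r}{(r+1)\paren{1-(1-r/m)^L}} .
\]
The case $L=m$ will be needed in Section~\ref{sec:signed}.

\begin{lemma}
\label{lem:r}
The unique minimizer of $R_n$ on $[m]$ is $r_n$. The minimum of $R_m$ on $[m]$ is $R_m(2)$.
\end{lemma}
\begin{proof}
Write $y_r=(1-r/m)^L$, and recall that $(1-s/m)^m$ increases to $\mathe^{-s}$ as a function of $m\ge s$. Since $y_2<\mathe^{-2}$, for $r\ge4$ we have
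\[
R_L(2)<c_*<4/5\le R_L(r).
\]
The inequality $R_L(2)<R_L(3)$ is equivalent to $9y_2-8y_3<1$. For $3\le m\le10$, this holds because $y_2\le0.8^{10}<1/9$. For $m\ge11$,
\[
\frac{y_3}{y_2}\ge\paren{1-\frac1{m-2}}^{m+1}\ge(8/9)^{12}>0.24,
\]
so $9y_2-8y_3<7.08\,\mathe^{-2}<1$. It remains to compare $r=1$ with $r=2$. The difference $R_L(1)-R_L(2)$ has the sign of $F-1$, where $F=4y_1-3y_2$.

Let $L=m$. For $m=2,3,4,5$, the values of $F$ are $1$, $\frac{29}{27}$, $\frac{69}{64}$, $\frac{3367}{3125}$. For $m\ge6$, we have $y_1\ge(5/6)^6>1/3$ and $y_2\le y_1^2$, so $F-1\ge(3y_1-1)(1-y_1)>0$. This proves the second claim.

Let $L=n=m+1$. Then $F=0.9975\ldots$ at $m=10$ and $F=1.0045\ldots$ at $m=11$, so it suffices to show that $F$ increases in the real variable $m\ge2$. Put $x=1/m\in(0,1/2)$. For $s=1,2$ we have $y_s=\mathe^{-A_s(x)}$, where
\[
A_s(x)=-\paren{1+\frac1x}\log(1-sx),\qquad
A_s'(x)=\sum_{j\ge1}\paren{1+\frac{sj}{j+1}}s^jx^{j-1}.
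\]
Termwise comparison gives
\[
A_1'(x)\ge\frac{3}{2(1-x)},\qquad A_2'(x)\le4+\frac{12x}{1-2x}=\frac{4(1+x)}{1-2x}.
\]
Hence
\[
\frac{\mathrm{d}F}{\mathrm{d}x}\le-6(1-x)^m+12(1+x)(1-2x)^m .
\]
The right-hand side is negative, because
\[
\paren{\frac{1-x}{1-2x}}^m=\paren{1+\frac1{m-2}}^{m}>\mathe\paren{1+\frac1{m-2}}>2(1+x).
\]
So $F$ increases in $m$, the endpoint $m=2$ being covered by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For $r\in[m]$ we have $\phi(r)/u_n(r)=\frac nmR_n(r)$. By Lemma~\ref{lem:r}, the least of these ratios is $c_n$, and it is attained only at $r_n$. Also $u_n(1)>\int_0^1(1-t)\mathd t=\phi(1)$, so $c_n<1=\phi(0)/u_n(0)$. The function $\phi-c_nu_n$ is therefore nonnegative at $0,1,\ldots,m$, and it is strictly concave between consecutive integers. It follows that
\begin{equation}
\label{eq:phiu}
\phi(x)\ge c_nu_n(x),\qquad x\in[0,m],
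\end{equation}
with equality only at $x=r_n$. Pairwise independence gives $\rho=\tilde\rho$, so by Lemmas~\ref{lem:DS} and~\ref{lem:rolle},
\[
\P(Z>0)\ge S\phi(\rho)=S\phi(\tilde\rho)\ge c_nSu_n(\tilde\rho)\ge c_n\P(\tilde Z>0).
\]
Equality throughout requires $\tilde\rho=r_n$, and the equality cases of the two lemmas then give the stated conditions. Conversely, those conditions make every step an equality.

Finally, $u_{n+1}(x)>u_n(x)$ for $0<x\le m$, so $c_{n+1}\le\phi(r_n)/u_{n+1}(r_n)<c_n$. The value $c_3$ and the limit are read off from the definition of $c_n$.
\end{proof}

A pairwise independent law with $Z\in\set{0,2}$ is determined by its marginals. So for $3\le n\le11$, Kontorovich's $\mu_1$ is the only extremal law. For $n\ge12$ it is not extremal.

\paragraph{Weakening the hypothesis.}
Since $\phi$ is decreasing, the inequality of Proposition~\ref{prop:main} holds whenever $\rho\le\tilde\rho$. This is the single condition $\sum_{i\ne j}\mathrm{Cov}(X_i,X_j)\le0$, which covers the negatively correlated variables considered by \citet{K23}.

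\section{Positive real case}

For real-valued $X_i$, write $Z(t)=\sum_i\pred{X_i>t}$ and $\tilde Z(t)=\sum_i\pred{\tilde X_i>t}$. As in \citet{K23}, we integrate the Bernoulli bound over the level $t$.

\begin{proposition}
\label{prop:pos}
If $X_1,\ldots,X_n$ are nonnegative, integrable and pairwise independent, then
\[
\E\max_{i\in[n]}X_i\ge c_n\E\max_{i\in[n]}\tilde X_i .
\]
The constant is optimal for each $n$, and $c_*$ is the largest constant valid for all $n$.
\end{proposition}
\begin{proof}
For each $t$, the indicators $\pred{X_i>t}$ are pairwise independent. By Proposition~\ref{prop:main},
\[
\E\max_iX_i=\int_0^\infty\P(Z(t)>0)\mathd t\ge c_n\int_0^\infty\P(\tilde Z(t)>0)\mathd t=c_n\E\max_i\tilde X_i .
\]
The law $\mu_{r_n}$ attains equality.
\end{proof}

\section{Signed real case}
\label{sec:signed}

For centered variables, Proposition~\ref{prop:pos} controls only the positive part of the maximum. The negative part may be larger than it is under independence. Nevertheless, the same lemmas give a sharp comparison, with a different constant:
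\[
d_n=\frac{2}{3\paren{1-\paren{1-\frac2{n-1}}^{n-1}}}=R_m(2).
\]
This sequence \emph{increases} from $d_3=2/3$ to $c_*$.

\begin{proposition}
\label{prop:signed}
Let $X_1,\ldots,X_n$ be real-valued, integrable and pairwise independent, and put $a=\frac1n\sum_i\E X_i$. Then
\[
\E\max_{i\in[n]}X_i-a\ge d_n\paren{\E\max_{i\in[n]}\tilde X_i-a}.
\]
The constant is optimal for each $n$, even among mean-zero variables. In particular, pairwise independent mean-zero variables satisfy \eqref{eq:goal} with $c=2/3$, and no larger constant works for all $n$.
\end{proposition}
\begin{proof}
We claim that
\begin{equation}
\label{eq:centered}
\phi(x)-\frac1n\ge d_n\paren{u_n(x)-\frac1n},\qquad x\in[0,m].
\end{equation}
By concavity, as before, it is enough to check integer $x$. At $x=0$ the claim reads $d_n\le1$, and at $x=m$ both sides vanish. For $1\le r<m$,
\[
\phi(r)-\frac1n=\frac{m-r}{n(r+1)},\qquad
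u_n(r)-\frac1n=\frac{m-r}{nr}\paren{1-\paren{1-\frac rm}^m}.
\]
The ratio of these is $R_m(r)$, so \eqref{eq:centered} follows from Lemma~\ref{lem:r}. Together with Lemmas~\ref{lem:DS} and~\ref{lem:rolle}, it shows that pairwise independent Bernoulli variables satisfy
\begin{equation}
\label{eq:centered-bern}
\P(Z>0)-\frac{\E Z}n\ge d_n\paren{\P(\tilde Z>0)-\frac{\E\tilde Z}n}.
\end{equation}
For real-valued variables, we have the pointwise identity
\[
\max_iX_i-\frac1n\sum_iX_i=\int_{-\infty}^\infty\paren{\pred{Z(t)>0}-\frac{Z(t)}n}\mathd t,
\]
whose integrand is nonnegative, and likewise for the $\tilde X_i$. Taking expectations and applying \eqref{eq:centered-bern} at each $t$ proves the inequality.

The law $\mu_r$ has $\rho=\tilde\rho=r$ and makes Lemmas~\ref{lem:DS} and~\ref{lem:rolle} equalities. Hence the two sides of \eqref{eq:centered-bern} are equal and positive for $\mu_2$ when $n\ge4$. The same holds for $\mu_1$ when $n=3$, since then $R_m(1)=2/3$. Subtracting the common mean from each coordinate gives mean-zero examples.
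\end{proof}

For instance, three fair signs conditioned to have product $-1$ have expected maximum $1/2$, against $3/4$ for three independent signs.

\paragraph{The range.}
If the maximum is measured from the minimum rather than from the average, the constant $c_*$ returns, with no assumption on signs or means.

\begin{proposition}
\label{prop:range}
If $X_1,\ldots,X_n$ are real-valued, integrable and pairwise independent, then
\[
\E\max_{i,j\in[n]}(X_i-X_j)\ge c_*\E\max_{i,j\in[n]}(\tilde X_i-\tilde X_j),
\]
and no larger constant works for all $n$.
\end{proposition}
\begin{proof}
The range equals $\int_{-\infty}^\infty\pred{0<Z(t)<n}\mathd t$. So it suffices to prove $\P(0<Z<n)\ge c_*\P(0<\tilde Z<n)$ in the Bernoulli case. Replacing every $X_i$ by $1-X_i$ if necessary, and discarding the trivial case, we may assume $0<S\le n/2$. Since $\sum_ip_i^2\ge S^2/n$, we have $\rho=\tilde\rho\le mS/n\le m/2$. By Lemma~\ref{lem:rolle}, it is enough to show
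\begin{equation}
\label{eq:range}
\P(0<Z<n)\ge c_*Su_n(\rho).
\end{equation}

If $\rho\le\lfloor m/2\rfloor$, choose an integer $1\le r\le m/2$ with $\rho\in[r-1,r]$. By \eqref{eq:q}, $q_r(n)\le0$. Hence $\P(0<Z<n)\ge\E q_r(Z)=S\phi(\rho)$, and \eqref{eq:range} follows from \eqref{eq:phiu}.

Otherwise, $n\ge4$ is even and $\rho\in[n/2-1,m/2]$. In this case we use
\[
\P(0<Z<n)\ge\frac{4\E[Z(n-Z)]}{n^2}=S\,\frac{4(m-\rho)}{n^2}.
\]
The function $4(m-x)/n^2-c_*u_n(x)$ is concave, so we need only check that it is nonnegative at the two endpoints. At $x=n/2-1$, it equals $\phi(x)-c_*u_n(x)\ge0$. At $x=m/2$, it equals $\frac2n\paren{\frac mn-c_*(1-2^{-n})}$. This is positive because $c_*<\frac45$ and $\frac mn\ge\frac45(1-2^{-n})$ for $n\ge4$.

For optimality, take $\mu_2$ and let $n\to\infty$. Then $\P(0<Z<n)\to2/3$ and $\P(0<\tilde Z<n)\to1-\mathe^{-2}$.
\end{proof}

\section{Back to Bernoulli: positive covariance}

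\citet{K23} also bounded the loss caused by positive covariances. When these are measured relative to $\sum_{i\ne j}p_ip_j$, the loss can be determined exactly.

\begin{proposition}
\label{prop:K}
Let $K\ge1$, and suppose that the Bernoulli variables $X_i$ satisfy $\sum_{i\ne j}\E[X_iX_j]\le K\sum_{i\ne j}p_ip_j$. Then
\[
\P(Z>0)\ge c_n(K)\,\P(\tilde Z>0),\qquad\text{where}\quad
c_n(K)=\min_{r\in[m]}\frac1{(r+1)\,u_n(r/K)} .
\]
The constant is optimal for all $n$ and $K$.
\end{proposition}
\begin{proof}
Since $u_n$ is decreasing, $c_n(K)\le c_n(1)=c_n<1$. So $\phi(x)-c_n(K)u_n(x/K)$ is nonnegative at $x=0,1,\ldots,m$, and by piecewise concavity on all of $[0,m]$. The hypothesis says that $\rho/K\le\tilde\rho$. Therefore
\[
\P(Z>0)\ge S\phi(\rho)\ge c_n(K)Su_n(\rho/K)\ge c_n(K)Su_n(\tilde\rho)\ge c_n(K)\P(\tilde Z>0).
\]
Now let $r$ attain the minimum. Sample from $\mu_r$ with probability $1/K$, and take the zero vector otherwise. Then $p_i=r/(Km)$, $\rho=r$, $\tilde\rho=r/K$ and $Z\in\set{0,r+1}$, so every step above is an equality.
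\end{proof}

Since $xu_n(x)$ is increasing, $c_n(K)\ge c_n/K$. As $K\to\infty$, the constant decreases to $1/n$, which is the optimal constant under arbitrary dependence.

\section{Beyond pairs: $k$-wise independence}
\label{sec:kwise}

For $k\ge2$, let $\gamma_k$ be the largest $c$ for which \eqref{eq:goal} holds for all $n$ and all $k$-wise independent, nonnegative, integrable $X_i$. By the proof of Proposition~\ref{prop:pos}, it is enough to consider Bernoulli variables.

For equal marginals, maximizing $\P(Z=0)$ is a well-studied moment problem \citep{PYY11,BGP12,BEKK24}. Our use of linear programming duality and orthogonal polynomials, and the link between odd and even $k$, follow that literature. For unequal marginals with $S\le1$, \citet{GHKL24} obtain bounds from the Bonferroni inequalities. Here we use the standard device of replacing an event by a Poisson count, and show that it loses nothing.

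Let $N_\lambda\sim\mathrm{Poisson}(\lambda)$. Let $\mathcal P_k$ be the set of polynomials $f$ of degree at most $k$ with $f(0)=1$ and $f\ge0$ on the nonnegative integers, and put
\[
M_k(\lambda)=\inf_{f\in\mathcal P_k}\E f(N_\lambda).
\]

\begin{proposition}
\label{prop:poisson}
If the Bernoulli variables $X_i$ are $k$-wise independent and $\P(\tilde Z=0)=\mathe^{-\lambda}$ with $0<\lambda<\infty$, then $\P(Z=0)\le M_k(\lambda)$. For each $k$ and $\lambda$, this is the best bound that does not depend on $n$. Consequently,
\[
\gamma_k=\inf_{\lambda>0}\frac{1-M_k(\lambda)}{1-\mathe^{-\lambda}} .
\]
\end{proposition}
\begin{proof}
Discard the indices with $p_i=0$ and put $\lambda_i=-\log(1-p_i)$, so that $\sum_i\lambda_i=\lambda$. Let $V_i$ be a $\mathrm{Poisson}(\lambda_i)$ variable conditioned to be positive, with the $V_i$ independent of each other and of $(X_1,\ldots,X_n)$. The products $X_iV_i$ are $k$-wise independent and $\mathrm{Poisson}(\lambda_i)$ distributed. Their sum $N$ thus has the same first $k$ moments as $N_\lambda$. For every $f\in\mathcal P_k$,
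\[
\P(Z=0)=\P(N=0)\le\E f(N)=\E f(N_\lambda).
\]

For optimality, let $n>k$, $p=1-\mathe^{-\lambda/n}$ and $B_n\sim\mathrm{Binomial}(n,p)$. Let $a_n$ be the largest value of $\P(Z=0)$ over laws on $\set{0,\ldots,n}$ having the same first $k$ moments as $B_n$. Each such law comes from $k$-wise independent $\mathrm{Bernoulli}(p)$ variables. Indeed, the indicator of a uniformly random subset of size $Z$ satisfies
\[
\E\prod_{i\in I}X_i=\E\binom Z{|I|}\Big/\binom n{|I|}=p^{|I|},\qquad|I|\le k .
\]
By duality for finite linear programs, $a_n=\E f_n(B_n)$ for a polynomial $f_n$ of degree at most $k$ with $f_n(z)\ge\pred{z=0}$ on $\set{0,\ldots,n}$. Now $a_n\le1$, and $\P(B_n=j)$ has a positive limit for each $j$. So $f_n(0),\ldots,f_n(k)$ are bounded, and hence so are the coefficients of $f_n$. Along a subsequence, $f_n$ converges to a polynomial $f$ with $f(0)\ge1$ and $f/f(0)\in\mathcal P_k$. The moments of $B_n$ converge to those of $N_\lambda$, so along this subsequence $a_n\to\E f(N_\lambda)\ge M_k(\lambda)$.

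The formula for $\gamma_k$ follows, since $\P(Z>0)=\P(\tilde Z>0)$ in the excluded cases $\lambda\in\set{0,\infty}$.
\end{proof}

\paragraph{Evaluating the constants.}
Passing from an even $k$ to $k+1$ gains nothing, and the first improvement on $c_*$ again has a closed form.

\begin{proposition}
\label{prop:gamma}
For every $\ell\ge1$, we have $\gamma_{2\ell+1}=\gamma_{2\ell}\ge1-1/(2^{\ell+1}-1)$. Moreover,
\[
\gamma_2=\gamma_3=\frac{2}{3(1-\mathe^{-2})},\qquad
\gamma_4=\gamma_5=\frac{4}{5(1-\mathe^{-2})}=0.9252\ldots .
\]
\end{proposition}
\begin{proof}
Suppose that $f\in\mathcal P_{2\ell+1}$ has degree exactly $2\ell+1$. Its leading coefficient is positive and $f(0)=1$, so it has a root $-\alpha<0$. Then $f(z)/(1+z/\alpha)$ belongs to $\mathcal P_{2\ell}$ and is at most $f$ on the nonnegative integers. Hence $M_{2\ell+1}=M_{2\ell}$ and $\gamma_{2\ell+1}=\gamma_{2\ell}$. The value of $\gamma_2$ is given by Proposition~\ref{prop:pos}.

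The Charlier polynomials $C_j$ have degree $j$ and satisfy $C_j(0)=1$ and $\E[C_i(N_\lambda)C_j(N_\lambda)]=\pred{i=j}\,j!\,\lambda^{-j}$ \citep[Section~9.14]{KLS10}. Put $T_\ell=\sum_{j=0}^\ell\lambda^j/j!$. The choice $f=\big(T_\ell^{-1}\sum_{j=0}^\ell\lambda^jC_j/j!\big)^2$ gives
\begin{equation}
\label{eq:charlier}
M_{2\ell}(\lambda)\le1/T_\ell ,
\end{equation}
and so
\[
1-\gamma_{2\ell}\le\sup_{\lambda>0}\frac{\mathe^\lambda-T_\ell}{T_\ell\,(\mathe^\lambda-1)} .
\]
In the numerator, the coefficient of $\lambda^j/j!$ is $\pred{j>\ell}$. In the denominator it is nonnegative, and for $j>\ell$ it equals $\sum_{i=0}^\ell\binom ji\ge2^{\ell+1}-1$. This proves the general bound.

It remains to show that $\gamma_4=\kappa$, where $\kappa=4/(5(1-\mathe^{-2}))$. Let $W$ take the values $0,2,5$ with probabilities $\frac15,\frac23,\frac2{15}$. Its first four factorial moments are $2,4,8,16$, the same as those of $N_2$. So $\E f(N_2)=\E f(W)\ge1/5$ for all $f\in\mathcal P_4$, which gives $\gamma_4\le\kappa$. For the reverse inequality, we must show
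\begin{equation}
\label{eq:four}
1-M_4(\lambda)\ge\kappa(1-\mathe^{-\lambda}),\qquad\lambda>0 .
\end{equation}

First let $\lambda\notin(2,3)$. By \eqref{eq:charlier}, it suffices that $h(\lambda):=1-1/T_2-\kappa(1-\mathe^{-\lambda})\ge0$. Put
\[
D(\lambda)=T_2\,\mathe^\lambda h(\lambda)=(1-\kappa)T_2\,\mathe^\lambda-\mathe^\lambda+\kappa T_2 .
\]
Then $\mathe^{-\lambda}D'''(\lambda)=(1-\kappa)(7+4\lambda+\lambda^2/2)-1$ has positive derivative on $[0,\infty)$. By Rolle's theorem, $D$ has at most four zeros there, counted with multiplicity, and one of them is $0$. Since $D'(0)=1-\kappa>0$ and $D(\lambda)\to\infty$, the number of positive zeros is even, and hence at most two. Now
\[
h(2)=0,\qquad h'(2)=\tfrac3{25}-\kappa\mathe^{-2}<-0.005,\qquad h(3)=\tfrac{15}{17}-\kappa(1-\mathe^{-3})>0.003 .
\]
So the positive zeros of $D$ are $2$ and a point of $(2,3)$. Thus $h\ge0$ on $(0,2]\cup[3,\infty)$.

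Now let $\lambda=2+t$ with $0<t<1$, and take $f(z)=(z-2)(z-3)(z-5)(z-6)/180\in\mathcal P_4$. Expanding in falling factorials gives
\[
180\E f(N_\lambda)=180-140\lambda+50\lambda^2-10\lambda^3+\lambda^4=36-28t+14t^2-2t^3+t^4 .
\]
We have $180\kappa\mathe^{-2}=144/(\mathe^2-1)<23$, and $1-\mathe^{-t}\le t-\frac{t^2}2+\frac{t^3}6-\frac{t^4}{30}$ on $[0,1]$. Therefore
\begin{align*}
180\paren{1-\E f(N_\lambda)-\kappa(1-\mathe^{-\lambda})}
&=28t-14t^2+2t^3-t^4-180\kappa\mathe^{-2}(1-\mathe^{-t})\\
&\ge5t-\tfrac52t^2-\tfrac{11}6t^3-\tfrac7{30}t^4\ \ge\ \tfrac{13}{30}\,t\ >\ 0 .
\end{align*}
This completes the proof of \eqref{eq:four}.
\end{proof}

For $k\ge3$, we have determined only the dimension-free constant. We do not know whether equal marginals remain extremal for each fixed $n$.

\end{document}
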